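# SYNTACTIC CHARACTERIZATION OF LEARNABILITY OF STRUCTURES FROM NOISY DIAGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the countable families of countable structures, in any finite relational signature, that can be learned in the limit with probability one when every element has infinitely many names and every atomic fact about the names is flipped independently with a known probability $0<\varepsilon<1/2$. If the names are assigned in advance by an adversary, the criterion is separation by guarded infinitary $\Sigma_2$-sentences, in a semantics given by idempotent ultrafilters. If they are assigned at random by a law known to the learner, the criterion is the absence of a common quotient of a certain kind. Neither notion of learnability depends on $\varepsilon$.

## 1. Introduction

A recurring lesson of computable structure theory is that whatever can be extracted from every presentation of a structure is already expressed by a formula. The description of the relatively intrinsically c.e. relations [4, 10] is the model result of this kind. It presupposes that presentations tell the truth. In this paper, we obtain such a description for learning from presentations in which errors occur at a constant rate and are never withdrawn.

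Here is the setting. An adversary picks a structure from a countable family $\mathfrak K$ and gives each element infinitely many names, in any order and with any frequencies. Each atomic fact about the names is then reported once, and each report is wrong with probability $\varepsilon$. The learner has to find the isomorphism type in the limit. If it knew which names denote the same element, it could take majority votes. But equality is reported no more reliably than anything else, and the names of an element may be arbitrarily sparse.

Learning in the limit originates with Putnam [22] and Gold [16]. Inaccurate data for languages and functions were studied in [15, 25], and independent random errors are a standard noise model in learning from examples [3, 19]. For structures, the theory was developed in [21, 13]. Bazhenov, Fokina, and San Mauro [7] proved that learnability from correct data amounts to separation by infinitary $\Sigma_2$-sentences. Similar results are known for positive data [6] and for many convergence criteria [5, 11]. Fokina and Lempp [14] raised the problem of syntactic characterizations for unreliable sources. Their sources report each fact infinitely often and are eventually right about it. They showed that learnability from all such sources amounts to separation by existential sentences.

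Errors that persist have been studied in statistics for particular structures. Examples are stochastic block models [1], including those with small clusters [2], and noisy sorting [9]. There are also general criteria for almost sure testing from independent, identically distributed data [12, 23], but our data are not identically distributed. We know of no earlier characterization of learnability of arbitrary structures under random noise.

We give two such characterizations. Both assume a finite relational signature, a known noise rate, and infinitely many names for each element. Theorem 3.3 treats learners that must succeed however the names are assigned. It is the counterpart of the theorem of [7], and it also covers computable learners and learners without mind changes. Theorem 4.2 treats learners that know the probability law by which the names are assigned, and so determines which differences between structures survive the noise at all.

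It follows that the noise rate is irrelevant for both notions, whereas the effect of noise depends strongly on the structures. For groups, rings, and fields, noise costs nothing. Any two infinite locally finite graphs can be made to look alike. Linear orders can always be recovered when the law is known, but even the pair $\{\omega,\zeta+1\}$ cannot be learned against an adversary. We do not characterize learning when each element has only one name. We show that the second notion then does depend on $\varepsilon$.

## 2. Terminology and set-up

Fix a finite relational signature $\mathcal L$ without nullary symbols, and a real $0<\varepsilon<1/2$. Equality counts as an atomic relation only if it is listed in $\mathcal L$. Structures are nonempty and at most countable, and $\mathfrak K=\{\mathcal A_i\mid i<\kappa\}$, with $\kappa\le\omega$, is a family of pairwise non-isomorphic structures.

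- A *name* is a natural number. A *fact* is an expression $R(\bar n)$ with $R\in\mathcal L$ and $\bar n$ a tuple of names. We write $w(n)$ for the number of facts about $n$ names.
- A *diagram* $D$ assigns $0$ or $1$ to each fact. Its restriction $D{\restriction}n$ to the names below $n$ is a diagram *of length $n$*. Every $n$-tuple from a structure likewise has a diagram of length $n$.
- A *naming* of $\mathcal A$ is a map $\nu:\omega\to A$ under which every element has infinitely many preimages. Its diagram $D_\nu$ makes $R(\bar n)$ true iff $\mathcal A\models R(\nu\bar n)$. Two names of the same element are *twins*.
- The measure $\mu_D$ is the law of the diagram $Y$ obtained by flipping each value of $D$ independently with probability $\varepsilon$. We write $\mu_\nu$ for $\mu_{D_\nu}$.
- A *learner* is a function $L$ from finite diagrams to $\kappa\cup\{?\}$.

**Definition 2.1.** The family $\mathfrak K$ is *$\varepsilon$-learnable* if there is a learner $L$ such that, for every $i$ and every naming $\nu$ of $\mathcal A_i$,
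$$\mu_\nu\{Y:\lim_n L(Y{\restriction}n)=i\}=1.$$
It is *$\varepsilon$-learnable without mind changes* if there is a learner such that, for all such $i$ and $\nu$, its first output other than $?$ exists and equals $i$ with probability at least $2/3$.

**Definition 2.2.** A *source* for $\mathfrak K$ is a random pair $(\iota,\nu)$, where $\nu$ is a naming of $\mathcal A_\iota$. Its data $Y$ have conditional law $\mu_\nu$. The family $\mathfrak K$ is *$\varepsilon$-identifiable* if for every source there is a learner $L$ with $\lim_nL(Y{\restriction}n)=\iota$ almost surely.

Clearly, $\varepsilon$-learnable families are $\varepsilon$-identifiable. Learning in the limit from the correct atomic diagram of an arbitrary copy is called **InfEx**-learning.

**Theorem 2.3** ([7])**.** *A countable family of countably infinite structures with equality is* **InfEx**-*learnable iff there are infinitary $\Sigma_2$-sentences $\psi_i$ such that $\mathcal A_j\models\psi_i$ iff $i=j$.*

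A *type* over a tuple or set of parameters assigns truth values to the atomic formulas in these parameters and one variable $z$ *in which $z$ occurs*. Let $N_k$ be the finite number of types over $k$ parameters. Types of names are computed in $D_\nu$.

We use two elementary facts about the noise. First, suppose an event $H$ is determined by a set of facts on which $D$ and $D'$ differ in at most $v$ places. Then
$$\mu_D(H)\le\varepsilon^{-v}\mu_{D'}(H).\tag{2.1}$$
Second, a $\{0,1\}$-valued function of finitely many values $D(\alpha)$ is a multilinear polynomial in them. Substituting $(Y(\alpha)-\varepsilon)/(1-2\varepsilon)$ for each $D(\alpha)$ gives its *estimate*. The mean of the estimate is the true value, and the estimate is bounded in terms of $\varepsilon$ and the number of facts used.

We characterize $\varepsilon$-learning in Section 3 and $\varepsilon$-identification in Section 4. These sections are independent of each other. Section 5 applies them to specific classes.

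## 3. $\varepsilon$-learning

A learner can never verify a fact about finitely many fixed names by its own report, since that report is made only once. Our formulas therefore avoid such facts.

**Definition 3.1.**

- A *guarded $\Sigma_1$-formula* $\theta(\bar x)$ is a countable disjunction of formulas $\exists\bar y\,\varphi(\bar x,\bar y)$, where $\varphi$ is a finite conjunction of literals, each containing a variable from $\bar y$. We allow $\bar y$ and $\varphi$ to be empty.
- A *guarded $\Sigma_2$-sentence* is a countable disjunction of sentences $\exists\bar x\,\neg\theta(\bar x)$, where $\theta$ is a guarded $\Sigma_1$-formula.

Such a formula is *$Z$-computable* if its disjunctions are uniformly c.e. in the oracle $Z$.

Guarded $\Sigma_1$-formulas are closed in the obvious way under finite conjunction and existential quantification.

Call a finite subset of $A$ a *sample*. Let $[\theta(\bar b)]$ be the family of samples that contain witnesses $\bar y$ for some disjunct of $\theta(\bar b)$. It is upward closed under inclusion. For an ultrafilter $\mathcal U$ on the set of samples, put
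$$\mathcal A\models_{\mathcal U}\theta(\bar b)\iff[\theta(\bar b)]\in\mathcal U.$$
A guarded $\Sigma_2$-sentence holds under $\mathcal U$ if $\mathcal A\not\models_{\mathcal U}\theta(\bar b)$ for one of its disjuncts $\exists\bar x\,\neg\theta(\bar x)$ and some $\bar b$ from $A$.

For a family $\mathcal X$ of samples, let $\mathcal X_S=\{S':S\cup S'\in\mathcal X\}$. Union of samples induces the usual product of ultrafilters,
$$\mathcal U*\mathcal V=\{\mathcal X:\{S:\mathcal X_S\in\mathcal V\}\in\mathcal U\}.$$
By the Ellis–Numakura lemma [17, Theorem 2.5], every nonempty closed set of ultrafilters that is closed under $*$ contains an *idempotent*, that is, some $\mathcal U=\mathcal U*\mathcal U$.

**Definition 3.2.** A *$Z$-veil* on $\mathcal A$ is an idempotent ultrafilter $\mathcal U$ on the samples such that, for all $Z$-computable guarded $\Sigma_1$-formulas $\theta$ and all $\bar b,c$ from $A$,
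$$\mathcal A\models_{\mathcal U}\theta(\bar b,c)\quad\Longrightarrow\quad\mathcal A\models_{\mathcal U}\exists z\,\theta(\bar b,z).\tag{V}$$

Intuitively, a veil describes the part of $\mathcal A$ that the adversary displays in bulk. Facts involving this part can be checked by averaging. Idempotence says that such checks can be iterated. Condition (V) says that names recognized by such a check can be collected and averaged over in turn.

Call $\mathcal U$ *transparent* if each element of $A$ belongs to almost every sample. Then $\models_{\mathcal U}$ is ordinary truth. The transparent ultrafilters form a nonempty closed semigroup, so every structure has a transparent veil. For any $\mathcal U$, a guarded $\Sigma_1$-formula that holds under $\mathcal U$ is true. Hence a true guarded $\Sigma_2$-sentence holds under every veil.

We can now state the main result.

**Theorem 3.3.** *Let $Z$ be an oracle that computes $\varepsilon$.*

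1. *The family $\mathfrak K$ is $\varepsilon$-learnable by a $Z$-computable learner iff there are uniformly $Z$-computable guarded $\Sigma_2$-sentences $\psi_i$ such that, for all $i,j$ and every $Z$-veil $\mathcal U$ on $\mathcal A_j$,*
$$\mathcal A_j\models_{\mathcal U}\psi_i\iff i=j.$$
2. *The same holds for $\varepsilon$-learning without mind changes, with guarded $\Sigma_1$-sentences in place of guarded $\Sigma_2$-sentences.*

*In particular, $\mathfrak K$ is learnable in either sense by an unrestricted learner iff such sentences exist for some $Z$, and this does not depend on $\varepsilon$.*

The last assertion follows from the others, since enlarging $Z$ only removes veils. For the rest of the section we work relative to $Z$ and omit it.

We begin with the adversary's side, which is a quantitative form of the locking sequence argument of Blum and Blum [8]. Let $F_0\supseteq F_1\supseteq\cdots$ be events such that membership of $Y$ in $F_n$ is a computable function of $Y{\restriction}n$, and let $F=\bigcap_nF_n$. For a diagram $\sigma$ of length $n$, let $\pi(\sigma)=\mu_D(F_n)$, where $D$ is any extension of $\sigma$. Extending $\sigma$ cannot increase $\pi(\sigma)$. For rational $r>0$ and $|\bar x|=n$, let $\theta_{\sigma,r}(\bar x)$ say:

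> There is a tuple $\bar y$ such that $\pi(\tau)<r$, where $\tau$ is the diagram of $\bar x\bar y$ with the facts about $\bar x$ alone overwritten by $\sigma$.

Since $\tau$ depends only on atomic formulas with a variable from $\bar y$, this is a computable guarded $\Sigma_1$-formula.

**Lemma 3.4.** *If $\mathcal U$ is a veil on $\mathcal A$ and $\mathcal A\not\models_{\mathcal U}\theta_{\sigma,r}(\bar b)$, then $\mathcal A$ has a naming $\nu$ with $\mu_\nu(F)\ge\frac34\varepsilon^{w(n)}r$, where $n=|\bar b|$.*

*Proof.* Call $(\bar b,\sigma)$ *$r$-safe* if $\mathcal A\not\models_{\mathcal U}\theta_{\sigma,r}(\bar b)$. Taking $\bar y$ empty, we see that this implies $r\le\pi(\sigma)\le1$.

*Claim.* Let $(\bar b,\sigma)$ be $r$-safe, let $a\in A$, and let $\eta>0$ be rational. Then there are $r'\ge r$ and an $r'$-safe pair $(\bar b\bar ca,\sigma')$ such that $\sigma'$ extends $\sigma$, $\sigma'$ is correct on all facts involving a position of $\bar c$, and $\pi(\sigma'{\restriction}|\bar b\bar c|)<r'+\eta$.

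Let $r'$ be the largest of $r,r+\eta,r+2\eta,\dots$ for which $(\bar b,\sigma)$ is $r'$-safe. For a type $t$ over $\bar x$, let $\chi_t(\bar x,z)$ say that there are $\bar y,\bar y'$ with $\pi(\tau)<r'$. Here $\tau$ is the diagram of $\bar x\bar yz\bar y'$ with the facts about $\bar xz$ alone overwritten by $\sigma$ and $t$. This is again a computable guarded $\Sigma_1$-formula.

Suppose that every $\chi_t(\bar b,a)$ holds under $\mathcal U$. Apply (V) to their conjunction. Almost every sample $S$ then contains some $c$ with $S\in[\chi_t(\bar b,c)]$ for all $t$. Taking for $t$ the true type of $c$ over $\bar b$ gives $S\in[\theta_{\sigma,r'}(\bar b)]$, contrary to safety.

So fix $t$ such that the complement $\mathcal X$ of $[\chi_t(\bar b,a)]$ is in $\mathcal U$. By idempotence and the maximality of $r'$, there is a sample $S$ with $\mathcal X_S\in\mathcal U$ that contains a witness $\bar c$ for $\theta_{\sigma,r'+\eta}(\bar b)$. Let $\sigma'$ be the diagram of $\bar b\bar ca$, overwritten by $\sigma$ and $t$. The family $[\theta_{\sigma',r'}(\bar b\bar ca)]$ is disjoint from $\mathcal X_S$, so the new pair is $r'$-safe. This proves the claim.

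Start with $(\bar b_0,\sigma_0,r_0)=(\bar b,\sigma,r)$ and apply the claim repeatedly, using each $a\in A$ infinitely often. Write $n_k=|\bar b_k|$. In passing from $k$ to $k+1$, use some $\eta_k$ with
$$\varepsilon^{-w(n_k+1)}\eta_k\le2^{-k-3}\varepsilon^{w(n)}r.$$
We obtain a naming $\nu=\bigcup_k\bar b_k$ and a diagram $D=\bigcup_k\sigma_k$. Let $m_k=n_{k+1}-1$. We have $\mu_D(F)\ge r_{k+1}$ and $\mu_D(F_{m_k})<r_{k+1}+\eta_k$, so
$$\mu_D(F_{m_k}\setminus F_{m_{k+1}})<\eta_k.$$
Among the facts about names below $m_{k+1}$, the diagrams $D$ and $D_\nu$ can differ only on those about $\{0,\dots,n_k-1,m_k\}$. By (2.1),
$$\mu_\nu(F_{m_k}\setminus F_{m_{k+1}})\le2^{-k-3}\varepsilon^{w(n)}r.$$
Below $m_0$ they can differ only on facts about the first $n$ names, so $\mu_\nu(F_{m_0})\ge\varepsilon^{w(n)}r$. Subtracting the losses proves the lemma. □

For the learner's side, we first describe a procedure that asks only about frequencies, in the spirit of Kearns's statistical queries [19]. Put $\|\bar n\|=\sum_i(n_i+1)$. A *question of level $k\ge1$* is a quadruple $(k,e,\bar n,t)$ with $e\le k$, $\|\bar n\|\le k$, and $t$ a type over $|\bar n|$ variables. There are finitely many questions of each level.

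Fix a computable function $G$ with positive integer values. A *run* writes an infinite transcript $T$. Let $C_e$ be the finite set of names output by the $e$-th program with oracle $T$, if that program halts. At stage $s$, the run asks in a fixed order all questions $(k,e,\bar n,t)$ such that:

- $k\le s$ and the question has not been asked before;
- program $e$ halts within $s$ steps, using only the part of $T$ written before this stage;
- $|C_e|\ge G(k)$.

It appends these questions to $T$, each with an answer "yes" or "no", and then a separator. Thus a question is asked at some stage iff $C_e$ is defined and $|C_e|\ge G(k)$.

Given a naming $\nu$ of $\mathcal A$, the *frequency* of such a question is the proportion of members of $C_e$ that have type $t$ over $\bar n$. The run is *accurate* if the answer is "yes" whenever the frequency exceeds $2/k$, and "no" whenever it is less than $1/k$.

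Next we say how a transcript certifies formulas. Given a guarded $\Sigma_1$-formula $\theta(\bar x)$ and a type $t$ over $\bar x$, form the *derivative* $\theta_t(\bar x,z)$ as follows. In each disjunct, substitute $z$ for a subset of the bound variables, in all possible ways. Then evaluate by $t$ the literals that no longer contain a bound variable, deleting true literals and false disjuncts. These literals contain $z$, because $\theta$ is guarded. The result is guarded, and if $c$ has type $t$ over $\bar b$, then
$$[\theta_t(\bar b,c)]=[\theta(\bar b)]_{\{c\}}.\tag{3.1}$$

Below, $g$ ranges over computable functions with positive integer values, and $\theta$ over computable guarded $\Sigma_1$-formulas. Define inductively that $(\theta,\bar n)$ is *$g$-certified* if either

- $\theta$ has a disjunct without bound variables, or
- some question $(k,e,\bar n,t)$ with $|C_e|\ge g(k)$ is answered "yes", and $(\theta_t,\bar nm)$ is $g$-certified for all $m\in C_e$.

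This relation is c.e. in $T$. *Certified* means $g$-certified for $g\equiv1$.

**Lemma 3.5.** *For every accurate run there is a veil $\mathcal U$ on $\mathcal A$ such that, for all $\theta$ and $\bar n$,*
$$\mathcal A\models_{\mathcal U}\theta(\nu\bar n)\ \Longrightarrow\ (\theta,\bar n)\text{ is certified}\ \Longrightarrow\ \mathcal A\models\theta(\nu\bar n).$$

*Proof.* We use a notion of largeness modelled on bushy trees (see [20]). Let $\mathcal X,\mathcal Y$ range over upward closed families of samples, and let $l\in\omega$. Define inductively that $(\mathcal X,l)$ is *$g$-large* if either

- $\emptyset\in\mathcal X$, or
- there are $k\ge\max(l,1)$ and $e\le k$ with $|C_e|\ge g(k)$ such that $(\mathcal X_{\{\nu m\}},\,l+m+1)$ is $g$-large for at least $|C_e|/k$ of the names $m\in C_e$.

This property is preserved by increasing $\mathcal X$ and by decreasing $l$ or $g$, and it implies $\mathcal X\ne\emptyset$. Call $\mathcal X$ *large* if $(\mathcal X,l)$ is $g$-large for all $l$ and $g$. The family of all samples is large.

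*Step 1: There is an idempotent $\mathcal U$ whose upward closed members are exactly the large families.*

Suppose $(\mathcal X\cup\mathcal Y,l)$ is $g'$-large, where $g'(k)=g(2k)$. Then $(\mathcal X,l)$ or $(\mathcal Y,l)$ is $g$-large, by induction and the pigeonhole principle, using $2k$ in place of $k$. Hence the union of two families that are not large is not large.

Let $\mathcal X^*=\{S:\mathcal X_S\text{ is large}\}$. This family is upward closed and contains $\mathcal X$. If $(\mathcal X^*,l)$ is $g$-large, then so is $(\mathcal X,l)$. This follows by induction, since $\emptyset\in\mathcal X^*$ means that $\mathcal X$ is large, and $(\mathcal X^*)_S=(\mathcal X_S)^*$. Therefore
$$\mathcal X^*\text{ is large}\iff\mathcal X\text{ is large}.\tag{3.2}$$
If $\mathcal Y$ is large, then $\mathcal X\subseteq(\mathcal X\cap\mathcal Y)^*$. So large families are closed under intersection.

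It follows that the large families and the complements of the other upward closed families together have the finite intersection property. The ultrafilters containing them form a nonempty closed set. By (3.2), this set is closed under $*$, so it contains an idempotent $\mathcal U$.

*Step 2: If $(\theta,\bar n)$ is $g$-certified, then $([\theta(\nu\bar n)],\|\bar n\|)$ is $g$-large.*

This is an induction using (3.1), since a question answered "yes" has frequency at least $1/k$. It yields the second implication of the lemma.

*Step 3: If $[\theta(\nu\bar n)]$ is large, then $(\theta,\bar n)$ is $g$-certified for every $g$.*

Fix $\theta$ and $g$. Let $\theta'$ range over $\theta$ and its iterated derivatives, and $\bar n'$ over tuples of matching length. Given $k$, put $K=kN_k$. For each $e\le k$, each $(\theta',\bar n')$ with $\|\bar n'\|\le k$, each type $t$, and each $1\le j\le2K$, consider the following oracle program. It computes $C_e$ and lists without repetition the $m\in C_e$ for which $(\theta'_t,\bar n'm)$ is $g$-certified. It cuts this list into consecutive batches of size $\lceil|C_e|/(2K)\rceil$, and outputs the $j$-th batch once that is complete.

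There are finitely many such programs, and from $k$ we can compute a bound $k^*>4K$ on their indices. Let
$$g'(k)=2K\max(g(k^*),G(k^*)).$$
We show by induction that if $([\theta'(\nu\bar n')],\|\bar n'\|)$ is $g'$-large, then $(\theta',\bar n')$ is $g$-certified.

The base case is immediate. Otherwise, let $k,e$ witness largeness. At least $|C_e|/K$ of the witnessing names have one and the same type $t$ over $\bar n'$. By (3.1) and the induction hypothesis, all of these are listed. Fewer than $|C_e|/(2K)$ listed names lie outside the complete batches. So in some complete batch $C_{e'}$, with $e'\le k^*$, the proportion of type $t$ exceeds $1/(2K)>2/k^*$. This batch has size at least $\max(g(k^*),G(k^*))$. Hence $(k^*,e',\bar n',t)$ is asked and answered "yes", as required. This step yields the first implication of the lemma.

*Step 4: $\mathcal U$ satisfies* (V).

Let $[\theta(\bar b,c)]$ be large, let $\mathcal X=[\exists z\,\theta(\bar b,z)]$, and fix $l$ and $g$. Adding a dummy parameter if necessary, choose names $\bar n$ for $\bar b$ with $\|\bar n\|\ge l$. The set
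$$W=\{m:(\theta,\bar nm)\text{ is }g\text{-certified}\}$$
is c.e. in $T$. By Step 3, it contains every name of $c$, so it is infinite. By the recursion theorem, there is $e$ such that $C_e$ consists of $g(k)$ elements of $W$, where $k=e+\|\bar n\|+1$.

For $m\in C_e$, the pair $([\theta(\bar b,\nu m)],\|\bar n\|+m+1)$ is $g$-large by Step 2, and $[\theta(\bar b,\nu m)]\subseteq\mathcal X_{\{\nu m\}}$. So $(\mathcal X,\|\bar n\|)$ is $g$-large, and hence so is $(\mathcal X,l)$. □

It remains to answer the questions from noisy data. The difficulty is that the sets $C_e$ depend on earlier answers, and hence on the noise. We remove this dependence with random thresholds, a device of Impagliazzo, Lei, Pitassi, and Sorrell [18].

**Lemma 3.6.** *Uniformly in $\theta$, $\bar n$, and a rational $\delta>0$, there is an effectively open event $O(\theta,\bar n,\delta)$ such that the following hold for every naming $\nu$ of every structure $\mathcal A$.*

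1. *If $\mathcal A\not\models\theta(\nu\bar n)$, then the event has $\mu_\nu$-probability at most $\delta$.*
2. *If $\theta(\nu\bar n)$ holds under every veil on $\mathcal A$, then it has $\mu_\nu$-probability $1$.*

*Proof.* Give each question of level $k$ an independent threshold, uniform in $[1/k,2/k]$. The *exact run* answers "yes" iff the frequency exceeds the threshold, so it is accurate. The *noisy run* uses the same thresholds. In place of the frequency, it uses the average over $m\in C_e$ of the estimate of "$m$ has type $t$ over $\bar n$".

For a fixed set $C$, the estimates for distinct $m\in C$ outside $\bar n$ use disjoint sets of facts. So their average over $C$ has mean absolute error at most $M_k|C|^{-1/2}$, where $M_k$ is computable from $k$.

Consider a question of level $k$. Whether the exact run asks it, and about which set, depends neither on the noise nor on the threshold of that question. Hence the probability that the exact run asks it and that its threshold lies between the true and the estimated frequency is at most $kM_kG(k)^{-1/2}$. Given a rational $\gamma>0$, choose $G$ so that these bounds sum to at most $\gamma$ over all questions. If none of these events occurs, the two runs coincide, by induction on the answers.

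Let $O_\gamma$ be the set of $Y$ for which the noisy run certifies $(\theta,\bar n)$ with probability greater than $1/2$ over the thresholds. Apart from ties, which have probability zero, a certification is witnessed by a finite part of $Y$ and finitely many strict inequalities. So $O_\gamma$ is effectively open.

By Lemma 3.5, the exact run never certifies $(\theta,\bar n)$ in case (1) and always does in case (2). Markov's inequality gives $\mu_\nu(O_\gamma)\le2\gamma$ and $\mu_\nu(O_\gamma)\ge1-2\gamma$, respectively. Take the union of the $O_\gamma$ for $\gamma=2^{-j-2}\delta$, $j\in\omega$. □

*Proof of Theorem 3.3.* (1) Suppose first that the sentences $\psi_i$ exist. List all quadruples $(i,\theta,\bar n,\delta)$ such that $\exists\bar x\,\neg\theta(\bar x)$ is a disjunct of $\psi_i$ and $\delta>0$ is rational. Discard a quadruple once $Y$ is seen to lie in $O(\theta,\bar n,\delta)$. The learner outputs the index $i$ of the first quadruple not yet discarded.

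Let $\nu$ be a naming of $\mathcal A_j$. By Lemma 3.6(2), almost surely every quadruple with $i\ne j$ is discarded. Since $\psi_j$ holds under a transparent veil, it is true, so $\theta(\nu\bar n)$ is false for one of its disjuncts and some $\bar n$. By Lemma 3.6(1), the probability that $(j,\theta,\bar n,\delta)$ is discarded for every $\delta$ is zero. So the learner converges to $j$ almost surely.

Conversely, let $L$ be a computable $\varepsilon$-learner. For $i$ and $l$, let $F^{i,l}_n$ be the event that $L(Y{\restriction}m)=i$ whenever $l\le m\le n$. Let $F^{i,l}$ and $\theta^{i,l}_{\sigma,r}$ be the corresponding intersection and formulas, and put
$$\psi_i=\bigvee_{l,\sigma,r}\exists\bar x\,\neg\theta^{i,l}_{\sigma,r}(\bar x).$$
If $\psi_i$ holds under a veil on $\mathcal A_j$, then by Lemma 3.4, $L$ converges to $i$ with positive probability on some naming of $\mathcal A_j$. So $i=j$.

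Suppose that $\psi_i$ were false in $\mathcal A_i$. Then $\theta^{i,l}_{\sigma,1/2}(\bar a)$ holds for every $l$ and every tuple $\bar a$ with its true diagram $\sigma$. By finite extensions, we can build a naming $\nu$ of $\mathcal A_i$ with $\mu_\nu(F^{i,l})<1/2$ for all $l$. These events increase with $l$, and their union is the event that $L$ converges to $i$. This is a contradiction. So $\psi_i$ is true in $\mathcal A_i$, and therefore holds under every veil.

(2) Given guarded $\Sigma_1$-sentences $\psi_i$, output the first $i$ for which $Y$ is seen to lie in $O(\psi_i,\emptyset,2^{-i-1}/3)$. By Lemma 3.6, this succeeds with probability at least $2/3$.

Conversely, given a learner and an index $i$, let $F_n$ be the event that its first conjecture, if made by time $n$, is not $i$. Let $\psi_i=\theta_{\emptyset,1/2}$. If $\psi_i$ holds under a veil on $\mathcal A_j$, then it is true there. So on some naming of $\mathcal A_j$, the first conjecture is $i$ with probability greater than $1/2$, and $i=j$. If $\psi_i$ failed under a veil on $\mathcal A_i$, Lemma 3.4 would give a naming of $\mathcal A_i$ on which the learner fails with probability at least $3/8>1/3$. □

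## 4. $\varepsilon$-identification

We now suppose that the learner knows the law of the source. The only remaining obstacle is then that two structures may produce the same data.

**Definition 4.1.** A type over a set $Q$ is *symmetric at $q\in Q$* if it gives the same value to $\varphi(z,q,\bar r)$ and $\varphi(q,z,\bar r)$, for all $\bar r$ from $Q$ and all atomic $\varphi(x,y,\bar v)$ in which both $x$ and $y$ occur.

A *shadow* is a set $Q$ together with, for each $q\in Q$, a type $p_q$ over $Q$ that is symmetric at $q$. A structure $\mathcal A$ *casts* this shadow if there is a surjection $h:A\to Q$ with the following property. For each $q\in Q$ and each finite tuple $\bar a$ from $A$, there is $c\in h^{-1}(q)$ such that
$$\mathcal A\models\varphi(c,\bar a)\iff p_q\text{ makes }\varphi(z,h\bar a)\text{ true}$$
for all atomic $\varphi(z,\bar x)$ in which $z$ occurs.

In model-theoretic terms (see [24]), each fiber of $h$ carries an atomic type that is finitely satisfiable in the fiber, commutes with itself, and does not distinguish parameters from the same fiber.

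Every structure casts a shadow with $h$ the identity. At the other extreme, all infinite locally finite graphs cast the same one-point shadow, whose type describes a new vertex adjacent to nothing. Similarly, all equivalence structures with infinitely many classes cast a common one-point shadow.

**Theorem 4.2.** *The family $\mathfrak K$ is $\varepsilon$-identifiable iff no two of its members cast a common shadow. Moreover:*

1. *For every source, a shadow cast by $\mathcal A_\iota$ can almost surely be obtained as a measurable function of the data and of independent coin tosses.*
2. *If $\mathcal A$ and $\mathcal B$ cast a common shadow and $\delta>0$, then they have random namings whose data have laws within total variation distance $\delta$.*

The main step is to find a symmetric type, even when the twins of a name are heavily outnumbered by other names.

**Lemma 4.3.** *Let $P$ be a finite set of names, let $i\in P$, and let $\gamma>0$. There are a number $k$ and a randomized procedure with the following property. Let $\nu$ be a naming, and let $C$ be a finite set of names, disjoint from $P$, containing at least $k$ twins of $i$. Given $C$ and data with law $\mu_\nu$, the procedure returns, with probability at least $1-\gamma$, a type over $P$ that is symmetric at $i$ and realized in $C$.*

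*Proof.* For distinct names $m,r\notin P$, put $d(m,r)=0$ if
$$\varphi(m,r,\bar n)\leftrightarrow\varphi(i,r,\bar n)$$
holds in $D_\nu$ for all $\bar n$ from $P$ and all atomic $\varphi(x,y,\bar v)$ containing $x$ and $y$. Otherwise put $d(m,r)=1$. If $m$ is a twin of $i$, then $d(m,r)=0$.

Suppose that $m$ and $r$ have the same type $t$ over $P$ and $d(m,r)=d(r,m)=0$. Then $t$ is symmetric at $i$, because
$$\varphi(i,r,\bar n)\leftrightarrow\varphi(m,r,\bar n)\leftrightarrow\varphi(m,i,\bar n)\leftrightarrow\varphi(r,i,\bar n).\tag{4.1}$$

Let $N=N_{|P|}$ and $\eta=1/(16N)$. The procedure shrinks $C$ in rounds. At the start of a round, let $s=|C|$. Let $f(t)$ be the proportion of type $t$ in $C$, and let $d(m)$ be the average of $d(m,r)$ over $r\in C\setminus\{m\}$. The round goes as follows.

- Choose a uniformly random $R\subseteq C$ of size $\lceil\sqrt s\rceil$.
- By averaging estimates over $r\in R$, obtain approximations $\hat f(t)$ for all $t$, and $\hat d(m)$ for all $m\in C\setminus R$.
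- Choose $t$ maximizing $\hat f(t)$. If it is symmetric at $i$, return it.
- Otherwise, replace $C$ by $\{m\in C\setminus R:\hat d(m)\le\eta\}$.

If $C$ becomes empty, return any type.

Every fact read in a round involves a name from $R$, and these names are then removed. So each round reads noise independent of the past. For each approximation, different $r\in R$ contribute disjoint sets of facts. Thus each approximation has mean square error $O(s^{-1/2})$, where implied constants depend only on $\mathcal L$, $|P|$, and $\varepsilon$.

Call $m$ *unlucky* if $m\in R$ or $|\hat d(m)-d(m)|>\eta$. This has probability $O(s^{-1/2})$. Call the round *good* if $|\hat f(t)-f(t)|\le1/(4N)$ for all $t$, and the unlucky names make up at most a fraction $s^{-1/4}$ both of $C$ and of the twins of $i$ in $C$. By Markov's inequality, a round is bad with conditional probability $O(s^{-1/4})$.

In a good round, the chosen type has $f(t)\ge1/(2N)$, so it is realized in $C$. Suppose it is not symmetric. Let $X$ be the set of $m\in C$ of type $t$ with $d(m)\le2\eta$. By (4.1), we have $\binom{|X|}{2}\le2\eta s|X|$, so $|X|\le4\eta s+1$. Every other name of type $t$ is removed unless it is unlucky. For large $s$, the round therefore removes at least
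$$\frac{s}{2N}-4\eta s-1-s^{3/4}\ \ge\ \frac{s}{5N}$$
names. It removes at most a fraction $s^{-1/4}$ of the twins of $i$.

As long as the previous rounds are good and the sizes are at least $k/2$, the sizes decrease geometrically. So the sum of their values $s^{-1/4}$ is $O(k^{-1/4})$. For large $k$, this sum is less than $1/2$. Then at least $k/2$ twins remain, and the next size is again at least $k/2$. Hence the procedure returns a suitable type unless a bad round occurs. The same sum shows that a first bad round occurs with probability $O(k^{-1/4})$. □

*Proof of Theorem 4.2.* (1) Fix a source, and let $\xi$ denote the coin tosses. For names $j,j'$, let $H_{jj'}$ be the event that they are twins. Let $\sim$ be the equivalence relation generated by the pairs with $\Pr(H_{jj'}\mid Y)>0$. It is a function of $Y$, and almost surely it relates all twins. We need two more of its properties.

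First, let $E$ be an equivalence relation on names that depends measurably on $(Y,\xi)$ and almost surely relates all twins. Then $E$ almost surely contains $\sim$. Indeed, on the event that $E$ does not relate $j$ and $j'$, we have almost surely
$$\Pr(H_{jj'}\mid Y)=\Pr(H_{jj'}\mid Y,\xi)=0.$$

Second, for almost every $\nu$, the relation $\sim$ is $\mu_\nu$-almost surely constant. Let $V=\{Y:\Pr(H_{jj'}\mid Y)=0\}$, and let $V'$ be the set of finite variants of members of $V$. The event "$H_{jj'}$ and $Y\in V$" is null. By (2.1), so is "$H_{jj'}$ and $Y\in V'$". Hence $V'\setminus V$ is null. Kolmogorov's zero–one law gives $\mu_\nu(V')\in\{0,1\}$, which proves the assertion.

For names $i<l$, apply Lemma 4.3 with $P=\{0,\dots,l-1\}$ and $\gamma=2^{-l}$. Choose $n$ so large that, with probability at least $1-2^{-l}$, the interval $[l,n)$ contains the required number of twins of $i$. Run the procedure on $C=[i]_\sim\cap[l,n)$ and call the result $t_{i,l}$. Given $\nu$, this $C$ is almost surely a fixed set, so the lemma applies. By the Borel–Cantelli lemma, almost surely, for every $i$ and all large $l$, the type $t_{i,l}$ is symmetric at $i$ and realized in $[i]_\sim$.

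Extend each $t_{i,l}$ to a type over $\omega$ by making all other formulas false. Let $p_i$ be the lexicographically least accumulation point of $(t_{i,l})_l$. It is a measurable function of $(Y,\xi)$. Almost surely, it is symmetric at $i$ and each of its finite parts is realized in $[i]_\sim$.

Let $j\mathrel{E}j'$ mean that every $p_i$ gives the same value to $\varphi(z,j,\bar n)$ and $\varphi(z,j',\bar n)$, for all $\bar n$ and all atomic $\varphi$ containing $z$. This equivalence relation relates all twins, since finite parts of the $p_i$ are realized. So it contains $\sim$, and each $p_i$ induces a type over $Q=\omega/{\sim}$. Attach to $q\in Q$ the type induced by $p_{\min q}$. This is a shadow, and $\mathcal A_\iota$ casts it via $h(\nu n)=[n]_\sim$.

(2) Let $\mathcal A$ and $\mathcal B$ cast $Q$ via $h$ and $h'$. Choose $a_s\in A$ and $b_s\in B$, for $s\in\omega$, with $h(a_s)=h'(b_s)=q_s$, so that every element of either structure occurs infinitely often. Cut $\omega$ into consecutive finite blocks $J_s$. Writing $n_s=\min J_s$, choose their sizes in turn so that
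$$\varepsilon^{-w(n_s+1)}|J_s|^{-1/2}\le2^{-s-2}\delta.$$
Label the names in $J_s$ by $q_s$.

Define a diagram $D$ as follows. A fact *belongs to block $s$* if its largest name lies in $J_s$. Choose any name $m\in J_s$ in such a fact. Replace $m$ by $z$ and the other names by their labels, and evaluate by $p_{q_s}$. By symmetry, the value does not depend on the choice of $m$. It suffices to find a random naming of $\mathcal A$ whose data have a law within $\delta/2$ of $\mu_D$, since the same argument applies to $\mathcal B$.

Choose $u_s\in J_s$ uniformly and independently. In block $s$, first put $\nu(u_s)=a_s$. Then go through the other names $m\in J_s$ in increasing order. Let $\nu(m)$ be the element given by Definition 4.1 for $q_s$ and the elements named so far, chosen by a fixed rule. This defines a naming.

If a fact of block $s$ contains a name from $J_s\setminus\{u_s\}$, then $D_\nu$ and $D$ agree on it, as we see by taking for $m$ the largest such name. For $u\in J_s$, let $I_u$ be the set of facts of block $s$ whose only name from $J_s$ is $u$. These sets are disjoint and have size at most $w(n_s+1)$. Within block $s$, the two diagrams differ only on $I_{u_s}$.

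Condition on $u_0,\dots,u_{s-1}$ and on the data of the earlier blocks. The data of block $s$ then have density $|J_s|^{-1}\sum_{u\in J_s}\Lambda_u$ with respect to $\mu_D$, where $\Lambda_u$ depends only on the reports in $I_u$. Under $\mu_D$, the $\Lambda_u$ are independent, have mean $1$, and are bounded by $\varepsilon^{-w(n_s+1)}$. By the Cauchy–Schwarz inequality, the conditional law is within $2^{-s-2}\delta$ of the law of that block under $\mu_D$. This bound survives averaging over $u_0,\dots,u_{s-1}$ given the earlier data. Coupling block by block gives total distance at most $\delta/2$.

It remains to deduce the first assertion. If two members of $\mathfrak K$ cast a common shadow, then (2) gives a source on which no learner succeeds with probability greater than $(1+\delta)/2$.

Suppose instead that no two members do. Code shadows on subsets of $\omega$. The sets of shadows cast by the various $\mathcal A_i$ are disjoint and analytic, hence universally measurable. By (1), $\iota$ is almost surely a measurable function of $(Y,\xi)$. Thus
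$$\Pr(\iota=i\mid Y)=\Pr(\iota=i\mid Y,\xi)$$
is almost surely the indicator of $\iota=i$. By Lévy's martingale convergence theorem, the learner that outputs a most probable index given $Y{\restriction}n$ converges to $\iota$ almost surely. □

## 5. Special classes of structures

In this section, equality is in $\mathcal L$ unless we say otherwise. We first show that for many algebraic structures, the criterion of Theorem 3.3 reduces to that of Theorem 2.3.

**Proposition 5.1.** *Suppose that each member of $\mathfrak K$ is finite or expands a group, with the graph of the group operation in $\mathcal L$. Then $\mathfrak K$ is $\varepsilon$-learnable iff there are infinitary $\Sigma_2$-sentences $\psi_i$ such that $\mathcal A_j\models\psi_i$ iff $i=j$. In particular, a family of infinite groups, rings, or fields is $\varepsilon$-learnable iff it is* **InfEx**-*learnable.*

*Proof.* Every infinitary $\Sigma_2$-sentence is equivalent to a guarded one: replace $\exists\bar y\,\varphi(\bar x,\bar y)$ by $\exists\bar x'\bar y\,(\bar x'=\bar x\wedge\varphi(\bar x',\bar y))$. So it suffices to show that every veil $\mathcal U$ on these structures is transparent.

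Suppose $\mathcal U$ is principal, concentrated on a sample $S$ listed by $\bar a$. If $c\notin S$, then $\exists\bar y\,(\bar y=\bar a\wedge\bigwedge_iz\ne y_i)$ holds under $\mathcal U$ at $z=c$. By (V), a member of $S$ satisfies this formula, which is absurd. So $S=A$. This settles the finite case.

Now let $\mathcal A$ expand a group. By (V) for the empty conjunction, almost every sample is nonempty. So $\exists y\,(y\cdot z=y)$ holds under $\mathcal U$ at $z=1$, and by (V), almost every sample contains $1$. For each $a$, the formula $\exists y\,(y\cdot y=y\wedge y\cdot a=z)$ then holds under $\mathcal U$ at $z=a$. By (V) again, almost every sample contains $a$. □

Linear orders show that our two notions differ, even for **InfEx**-learnable pairs.

**Proposition 5.2.**

1. *Every countable family of linear orders, or of tournaments, is $\varepsilon$-identifiable. This holds with or without equality in $\mathcal L$.*
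2. *The pair $\{\omega,\omega^*\}$ is $\varepsilon$-learnable.*
3. *Let $\mathcal A\not\cong\mathcal B$ be linear orders such that $\mathcal A$ has no greatest element and $\mathcal B$ has an infinite ascending sequence. Then $\{\mathcal A,\mathcal B\}$ is not $\varepsilon$-learnable.*

For example, (3) applies to $\{\omega,\zeta+1\}$, where $\zeta$ is the order of the integers. This pair is **InfEx**-learnable, since only the first order has a least element and only the second has a greatest one.

*Proof.* (1) Suppose $\mathcal A$ casts a shadow via $h$, and $h(a)=h(a')=q$. Take $c$ as in Definition 4.1 for $q$ and $(a,a')$. Symmetry gives $c<a\leftrightarrow a<c$, so $c=a$. Likewise $c=a'$. Thus $h$ is injective and $p_q$ is the type of $a$. So the shadow determines $\mathcal A$ up to isomorphism. The argument for tournaments is the same.

(2) Use $\exists x\,\neg\exists y\,(y<x)$ and its dual. If the first sentence held under a veil on $\omega^*$, then almost every sample would lie in a fixed finite final segment. The veil would be principal, which is impossible on an infinite structure by the proof of Proposition 5.1. The dual case is symmetric.

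(3) Let $c_0<c_1<\cdots$ in $\mathcal B$, and let $B^+$ be the set of upper bounds of this sequence. Consider the ultrafilters with the following two properties:

- each $b\in B^+$ belongs to almost every sample;
- for each $n$ and almost every sample $S$, the set $S\setminus B^+$ is a nonempty subset of $\{c_m:m>n\}$.

They form a nonempty closed semigroup. Let $\mathcal U$ be an idempotent in it.

To check (V), suppose that $[\theta(\bar b,c)]\in\mathcal U$. Almost every $S$ contains some $c'$ with $[\theta(\bar b,c')]\in\mathcal U$. If $c\in B^+$, take $c'=c$. Otherwise, take any $c'\in S\setminus B^+$. This works because $\theta$ is guarded and both $c$ and $c'$ lie below almost every sample. So $[\exists z\,\theta(\bar b,z)]_S\in\mathcal U$ for almost every $S$, and idempotence gives (V), for every oracle.

Now let a guarded $\Sigma_2$-sentence be true in $\mathcal A$, as witnessed by $\neg\theta(\bar a)$. If $\theta(c_0,\dots,c_0)$ had witnesses above $c_0$ in $\mathcal B$, then a tuple of the same order type above $\bar a$ would witness $\theta(\bar a)$ in $\mathcal A$. Almost every sample lies above $c_0$, so the sentence holds in $\mathcal B$ under $\mathcal U$. By Theorem 3.3, the pair is not $\varepsilon$-learnable. □

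Finally, we show that the assumption of infinitely many names cannot be dropped from Theorem 4.2. Without it, no criterion for identifiability can be independent of the noise rate.

**Proposition 5.3.** *Suppose that sources use bijections $\omega\to A$ in place of namings. Then there is a pair of structures in a finite signature that is $\frac1{20}$-identifiable but not $\frac13$-identifiable.*

*Proof.* The common domain is a disjoint union of infinite sets $P_k$, $k\ge1$. Put $x<y$ iff the set containing $x$ has a smaller index than the set containing $y$. Choose disjoint $U_k,V_k\subseteq P_k$ of sizes $2^k$ and $k$. Binary relations $U(x,y)$ and $V(x,y)$ say that $x\in\bigcup_kU_k$ and $x\in\bigcup_kV_k$, respectively. A further binary relation $R$ is empty in $\mathcal A$. In $\mathcal B$, it is $\bigcup_k\{u_k\}\times V_k$, where $u_k\in U_k$.

For a bijective presentation, the $<$-facts form the diagram of a naming of $(\omega,<)$ without equality. By the proofs of Theorem 4.2(1) and Proposition 5.2(1), the names in each $P_k$ can be recovered almost surely. The law of large numbers then recovers the names in $U_k$ and $V_k$.

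Let $\varepsilon=1/20$. Consider the event that some member of $U_k$ is reported to be $R$-related to at least half of $V_k$. For $\mathcal A$, it has probability at most $4^k\varepsilon^{k/2}$. For $\mathcal B$, it fails with probability at most $2^k\varepsilon^{k/2}$. Both series converge, so the structure is determined almost surely. A learner is obtained as at the end of the proof of Theorem 4.2.

Let $\varepsilon=1/3$. Fix a bijection with the domain, and choose the $u_k$ uniformly and independently. This gives a random copy of $\mathcal B$. For a fixed $u_k$, the likelihood ratio against $\mathcal A$ of the $R$-reports on $U_k\times V_k$ has mean $1$ and second moment $(3/2)^k$. The ratios for the $2^k$ choices of $u_k$ are independent under $\mathcal A$, so their average has second moment at most $1+(3/4)^k$. The products of these averages therefore form an $L^2$-bounded martingale. Hence the law of the data for $\mathcal B$ is absolutely continuous with respect to the law for $\mathcal A$, and no learner is almost surely correct on both. □
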